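# FedPCD with History: Client Protection Selects the Tukey Median

Claude

*Autonomous unpublished manuscript*

## Abstract

Fairness-aware federated methods often protect absent clients by keeping their recent updates as constraints. FedPCD does so for a window of $H$ rounds, with the federated average as its primary objective. We ask which objective is optimized when these constraints expire. For clients that hold mixtures of common base distributions, as under label skew, the answer is the Tukey median of the client mixtures rather than their average. If the median is unique, every sufficiently long fixed window gives an $\mathcal O(1/\sqrt T)$ bound on the average gradient norm of the median loss, with no residual bias. The bound needs neither convexity nor an alignment margin, and it covers smooth softmax networks on bounded parameter sets. For strongly convex losses we prove almost-sure convergence and find the exact logarithmic growth rate of the window needed to protect every client. In particular, a long fixed window can give the whole model to a narrow plurality, leaving all other clients with zero accuracy.

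## 1 Introduction

Federated learning (FL) trains one model on data held by many clients, few of which take part in any given round (McMahan et al., 2017). When their data differ, the averaged update can increase the loss of some clients. Conflict-aware methods therefore correct the update, and several of them use stored gradients to account for absent clients (Wang et al., 2021; Pan et al., 2024).

FedPCD (Irshaid, Varam and AlHajri, 2026) makes this protection a hard constraint. It projects the federated aggregate onto the directions that make progress for every client seen in the last $H$ rounds, and then restores the length of the aggregate. History is its most influential component. In the reported CIFAR-10 ablation with the strongest heterogeneity, removing it lowers accuracy from $74.84\%$ to $59.26\%$, against $57.47\%$ for FedAvg. The accompanying theorem, however, assumes full participation, no history, and a uniform alignment margin that forces all client gradients to vanish.

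This leaves a basic question: *when clients disagree and their constraints expire, whose objective does FedPCD optimize?*

Near a Pareto-stationary model, appreciable progress is possible only when some clients are missing from the window. Those rounds help the remaining clients at the expense of the missing ones. Small coalitions go missing exponentially more often than large ones, so the window acts as a vote. We show that the model moves to the mixture whose exclusion requires the absence of the largest coalition. The contributions are as follows:

- We identify the objective of FedPCD with history as the Tukey median of the client mixtures. It does not depend on the aggregation weights or on the progress threshold $\tau$.
- We prove a nonconvex finite-time bound that allows partial participation, stale constraints and infeasible rounds. Its one structural assumption holds automatically for softmax networks under label skew.
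- We determine the limit set for strongly convex losses with learning rates $t^{-a}$ and windows $\beta\ln t$. At participation rate $\rho$, the threshold for protecting every client is $\beta=(1-a)/\ln\frac1{1-\rho}$.
- We show that a long fixed window can make FedPCD a plurality rule, even under uniform sampling.

## 2 Related Work

The result connects two lines of work, one on federated aggregation and one on halfspace depth.

### 2.1 Conflict-Aware Aggregation and Partial Participation

FedPCD adapts Priority-Constrained Descent (Varam and AlHajri, 2026), whose projection is related to gradient episodic memory (Lopez-Paz and Ranzato, 2017). The main convergence theorems for FedPCD and for its equality-constrained counterpart CRAFT (Wang et al., 2026) concern full participation and feasible constraints. FedFV and FedLF also use historical gradients (Wang et al., 2021; Pan et al., 2024). Randomness is known to bias common-descent directions (Liu and Vicente, 2021). We know of no earlier result that identifies the model selected by an expiring cache of constraints.

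For averaging methods, the effect of participation is well understood. FedAvg reweights clients in proportion to their participation rates (Wang and Ji, 2024), and averaging stored updates corrects for absent clients (Gu et al., 2021). Stored *constraints* behave differently: an arbitrarily small advantage in participation can receive all the weight.

### 2.2 Halfspace Depth and Voting Dynamics

Halfspace depth is due to Tukey (1975). Hayakawa et al. (2023) show that it governs the probability that a point lies in a random convex hull. Intersections of convex hulls with coalitions removed also appear in Byzantine vector consensus (Mendes and Herlihy, 2013; Vaidya and Garg, 2013).

The closest conceptual precedent is Kramer (1977), who showed that vote-maximizing competition under Euclidean preferences approaches the minmax set. Our Lyapunov function is in the same spirit. FedPCD, however, counts no votes, uses stale gradients, and may optimize nonconvex losses. Our window threshold is analogous to the cooling condition of Hajek (1988).

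## 3 The Depth Framework

### 3.1 Preliminaries

#### 3.1.1 Federated Learning Setup

There are $N$ clients with aggregation weights $p_i>0$, and the model is $\theta\in\mathbb R^n$. Client $i$ has a *mixture* $z_i\in\mathbb R^r$ and loss $F_i=F_{z_i}$, where

$$
F_z(\theta)=f_0(\theta)+\sum_{k=1}^r z^{(k)}f_k(\theta),\qquad z\in Z=\operatorname{conv}\{z_1,\dots,z_N\}.
$$

Under label skew, $f_k$ is the loss on class $k$, $z_i$ lists the label proportions of client $i$, and $f_0$ is a shared regularizer. Arbitrary losses also fit this form, with $r=N$ and $z_i$ the $i$th unit vector. Throughout, **the $z_i$ are not all on one line**. The server does not know them.

The cohort $\mathcal S_t$ is drawn independently of the past by one of two schemes:

- **(I)** Clients participate independently, with probabilities $\rho_i\in(0,1)$.
- **(U)** A set of $m$ clients is drawn uniformly, where $1\le m\le N/2$.

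We call the sampling *uniform* under (U), or under (I) with equal rates.

A sampled client returns a report $g_{i,t}$, its pseudo-gradient divided by the number of local steps. This division only rescales the server learning rate and the constant $\varepsilon$ below. For a nonempty cohort, write

$$
\bar g_t=\frac{\sum_{i\in\mathcal S_t}p_i\,g_{i,t}}{\sum_{i\in\mathcal S_t}p_i},
\qquad
\bar z_S=\frac{\sum_{i\in S}p_i\,z_i}{\sum_{i\in S}p_i}.
$$

#### 3.1.2 FedPCD with Client History

Let $H_t\le t$ be the window length. A *fixed window* means $H_t=\min\{t,H\}$. The represented clients are $W_t=\mathcal S_{t-H_t}\cup\dots\cup\mathcal S_t$, and $h_{i,t}$ is the latest report of $i\in W_t$.

Fix $\tau\in(0,1]$ and $\varepsilon\ge0$. Let $\tilde g_{0,t}$ and $\tilde h_{i,t}$ be the images of $\bar g_t$ and $h_{i,t}$ under $v\mapsto v/(\|v\|+\varepsilon)$, with $0/0=0$. FedPCD computes

$$
\tilde d_t^\star=\arg\min_{\tilde d}\tfrac12\|\tilde d-\tilde g_{0,t}\|^2
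\quad\text{s.t.}\quad
\tilde h_{i,t}^\top\tilde d\ge\tau\|\tilde h_{i,t}\|^2,\quad i\in W_t,
\tag{1}
$$

$$
d_t=\frac{\|\bar g_t\|}{\|\tilde d_t^\star\|}\,\tilde d_t^\star,
\qquad
\theta_{t+1}=\theta_t-\eta_td_t .
\tag{2}
$$

This rule is undefined if the cohort is empty, the program is infeasible, or $\tilde d_t^\star=0$. In those cases we set $d_t=0$, so that no represented client is harmed.

### 3.2 Coalitions and Depth

For a coalition $B\subseteq\{1,\dots,N\}$, define

$$
\omega(B)=-\ln\Pr(\mathcal S_t\cap B=\varnothing),
\qquad
Z_B=\operatorname{conv}\{z_i:i\notin B\}.
$$

The coalition is absent from the window with probability $e^{-\omega(B)(H_t+1)}$. The *depth* of $z\in Z$ is

$$
D(z)=\min\{\omega(B):z\notin Z_B\}.
$$

By separation, $D(z)$ is the least weight of the clients in a closed halfspace containing $z$. It takes finitely many values. Set

$$
D_\star=\max_Z D,\qquad
\mathcal M=\{z\in Z:D(z)=D_\star\},\qquad
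\alpha_\star=\max_{Z\setminus\mathcal M}D,
$$

with $\alpha_\star=0$ if $\mathcal M=Z$. For $0\le\alpha\le\alpha_\star$, let

$$
R_\alpha=\{z\in Z:D(z)>\alpha\}=\bigcap_{\omega(B)\le\alpha}Z_B,
\qquad
\chi_\alpha(\theta)=\min_{z\in R_\alpha}\|\nabla F_z(\theta)\|.
$$

The polytopes $R_\alpha$ shrink from $R_0=Z$ to $R_{\alpha_\star}=\mathcal M$. Thus $\chi_0$ is the usual measure of Pareto stationarity, while $\chi_{\alpha_\star}$ measures stationarity for a deepest mixture.

Under uniform sampling, **$\mathcal M$ is the set of Tukey medians** of $z_1,\dots,z_N$. To see this, let $k(z)=\min\{|B|:z\notin Z_B\}$ be the Tukey depth. Distinct points lie in disjoint closed halfspaces, so

$$
k(y)+k(z)\le N\qquad(y\ne z).
\tag{3}
$$

The weight $\omega(B)$ is a strictly increasing function of $|B|$ while it is finite. It is infinite only under (U) with $|B|>N-m\ge N/2$, and by (3) at most one point has so large a depth. Hence $D$ and $k$ have the same maximizers. Under (I) with unequal rates, $\mathcal M$ is the set of Tukey medians with client weights $\ln\frac1{1-\rho_i}$.

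## 4 Theoretical Analysis

We use two conditions on a closed convex set $\Theta$ containing $\theta_0$.

**(A1) Regularity.** On $\Theta$, each $F_i$ is bounded below and has an $L$-Lipschitz gradient. Gradients and reports computed in $\Theta$ have norm at most $G$, and $\|g_{i,t}-\nabla F_i(\theta_t)\|\le\delta$.

**(A2) Identifiability.** There is $\sigma>0$ such that

$$
\|\nabla F_y(\theta)\|+\|\nabla F_z(\theta)\|\ge\sigma\|y-z\|
\qquad(\theta\in\Theta,\ y,z\in Z).
$$

The error $\delta$ accounts for local drift and is zero for one full-batch local step. Condition (A2) says that one model cannot be nearly stationary for two distant mixtures. Proposition 5.1 verifies it in three settings.

We do not assume that the iterates stay in $\Theta$. Instead, let $T_\Theta=\inf\{t:\theta_t\notin\Theta\}$.

**Theorem 4.1 (Finite-time convergence to the median objective).** *Assume (A1) and (A2). Run FedPCD with a fixed window $H$ and a constant learning rate $\eta$. Fix $z_\star\in\mathcal M$ and put $\Phi=F_{z_\star}(\theta_0)-\inf_\Theta F_{z_\star}$. Then*

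$$
\frac1T\,\mathbb E\!\!\sum_{t<\min\{T,T_\Theta\}}\!\!\chi_{\alpha_\star}(\theta_t)
\le
Ce^{\alpha_\star H}\left[\frac{\Phi}{\eta T}+(H+1)\Big(\eta+\frac1T\Big)+\delta+\varepsilon\right]
+Ce^{-(D_\star-\alpha_\star)(H+1)} .
\tag{4}
$$

*If $\mathcal M=\{z_\star\}$ and $H\ge H_0$, the last term can be deleted. In that case, $\delta=\varepsilon=0$ and $\eta=T^{-1/2}$ give*

$$
\frac1T\,\mathbb E\!\!\sum_{t<\min\{T,T_\Theta\}}\!\!\|\nabla F_{z_\star}(\theta_t)\|=\mathcal O(1/\sqrt T).
$$

*The constants $C$ and $H_0$ depend only on $L,G,\sigma,\tau$, the $z_i$, the $p_i$ and the sampling scheme.*

The median is therefore selected exactly at a finite window length. The window is responsible for this. With $m=1$, $H=0$ and $\varepsilon=0$, FedPCD is stochastic gradient descent on the loss of the mean mixture.

For strongly convex losses we can describe the iterates themselves, whether or not the median is unique. Write $\theta^\star(z)$ for the minimizer of $F_z$.

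**Theorem 4.2 (Limit sets of fixed and growing windows).** *Let $\delta=\varepsilon=0$. Suppose that each $F_i$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, that $\|\nabla F_i-\nabla F_j\|\le G_0$ everywhere, and that (A2) holds on every compact set. Let $\eta_t=\eta_0(t+1)^{-a}$ with $\frac12<a<1$, where $\eta_0$ is small enough that*

$$
\sup_t\sum_{u=t-H_t}^{t}\eta_u\le\frac{\sqrt{\mu/L}}{12L}.
\tag{5}
$$

1. *There is $H_1$, independent of the learning rates, such that every fixed window $H\ge H_1$ gives $\operatorname{dist}(\theta_t,\theta^\star(\mathcal M))\to0$ almost surely.*

2. *If $H_t=\min\{t,\lfloor\beta\ln(t+1)\rfloor\}$ with $\beta>0$, then almost surely*

$$
\operatorname{dist}\big(\theta_t,\theta^\star(R_\alpha)\big)\to0,
\qquad
\alpha=\min\Big\{\alpha_\star,\frac{1-a}{\beta}\Big\}.
$$

3. *If in part 2 also $(1-a)/\beta<D_\star$, then $\theta_t$ converges almost surely, and every $z\in R_\alpha$ satisfies*

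$$
\mathbb E\sum_{t\ge0}\big[F_z(\theta_{t+1})-F_z(\theta_t)\big]_+=\mathcal O(\eta_0).
\tag{6}
$$

In the range of part 3, the limit set is sharp. A run started at $\theta^\star(z)$ with $z\in R_\alpha$ has $\mathbb E\|\theta_\infty-\theta^\star(z)\|^2=\mathcal O(\eta_0)$, by (6) and strong convexity. Hence no smaller closed set works for all initial models and all small $\eta_0$.

**Corollary 4.3 (Window threshold for client protection).** *In part 2 of Theorem 4.2, suppose that sampling is uniform with participation rate $\rho$, the $z_i$ are distinct, and $\mathcal M\ne Z$. Let*

$$
\beta_\star=\frac{1-a}{\ln\frac1{1-\rho}}.
$$

*If $\beta>\beta_\star$, every client satisfies (6). If $\beta\le\beta_\star$, every client whose mixture is a vertex of $Z$ satisfies*

$$
\liminf_{t\to\infty}\big(F_i(\theta_t)-\min F_i\big)\ge c>0\quad\text{almost surely},
$$

*where $c$ does not depend on $\eta_0$ or $\theta_0$.*

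At or below the threshold, such a client suffers a fixed loss even if training starts at its own optimum with arbitrarily small learning rates. Complete proofs are given in App. A.

## 5 Consequences for Client-Level Fairness

We address two questions. When does identifiability hold, and how far can the median be from the federated average?

### 5.1 Identifiability

**Proposition 5.1 (Sufficient conditions).** *Condition (A2) holds on every compact set in each of the following cases.*

1. *Label skew: the model is a smooth network with bounded inputs and a softmax output with trainable bias, and $f_k$ is the cross-entropy on class $k$.*
2. *Shared curvature: $F_z(\theta)=\frac12\theta^\top A\theta-z^\top A\theta$ with $A\succ0$.*
3. *Generic losses: $n\ge2N-3$, the $z_i$ are the unit vectors of $\mathbb R^N$, and $F_i(\theta)=\phi_i(\theta)+v_i^\top\theta$, for arbitrary $C^2$ functions $\phi_i$ and Lebesgue-almost every $(v_1,\dots,v_N)$.*

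Condition (A2) rules out a common stationary point. Under label skew, the hypotheses of the convergence theorem of Irshaid et al. therefore cannot hold along a bounded infinite run, whereas Theorem 4.1 applies on every ball.

### 5.2 Plurality Rule

**Corollary 5.2 (A plurality determines the objective).** *Suppose that every $z_i$ is a unit vector of $\mathbb R^r$, with $r\ge3$, and that each group $B_k=\{i:z_i^{(k)}=1\}$ is nonempty. If $\omega(B_1)>\omega(B_k)$ for all $k\ne1$, then $\mathcal M$ consists of the first unit vector alone.*

*Suppose also that the model is multinomial logistic regression on bounded nonnegative inputs, with ridge-penalized weights and bias, and that group $B_k$ holds class $k$. With the window and learning rates of Theorem 4.2(1), almost surely the model eventually assigns every input to class 1.*

For example, take 100 single-class clients and ten classes. Let class 1 have 11 clients and every other class at most 10, and sample ten clients uniformly per round. With equal $p_i$, the federated objective gives class 1 a weight of $11\%$. With any sufficiently long fixed window, FedPCD eventually has **zero accuracy on the other 89 clients**.

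The first statement also applies to the generic losses of Proposition 5.1 under (I). If one client participates more often than every other, however slightly, Theorem 4.1 selects that client's loss.

## 6 Conclusion

An expiring cache changes the objective of FedPCD. With a sufficiently long fixed window, the selected mixture is a Tukey median, and the weights of the primary objective play no part in selecting it. A logarithmically growing window protects progressively larger depth regions, and above an explicit threshold it protects every client.

The results have several limitations. They describe the long run, through a bound containing the factor $e^{\alpha_\star H}$, and we have not optimized $H_0$ or $H_1$. We do not claim that the published experiments, with $H=10$ and at most 500 rounds, reach this regime. Minibatch noise and finite-sample departures from the mixture model are covered only through $\delta$, which is amplified by the same factor. If the losses are affinely independent and sampling is uniform, then $\mathcal M=Z$ and the conclusion reduces to Pareto stationarity. Finally, a fallback that moves the model in infeasible rounds would need a separate analysis.

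## A Expanded Theoretical Analysis

### A.1 Notation and Proof Overview

The constraints protect every mixture in the convex hull of the represented clients. Up to staleness, a deep mixture is therefore harmed only when a heavy coalition is absent. Conversely, if the model is not stationary for a deep mixture, the absence of some lighter coalition forces progress. We show that this progress is *linear* in $\chi_\alpha$. The harm is also linear in the gradient norm, so the more frequent event dominates however small the gradient becomes.

Let $\mathcal G_t$ be the $\sigma$-field of everything preceding the draw of $\mathcal S_t$. For a given round $t$, write

$$
s=t-H_t,\qquad e_t=\delta+\varepsilon+LG\sum_{u=s}^t\eta_u .
$$

If $\theta_0,\dots,\theta_t\in\Theta$, then $\|d_u\|\le G$ for $u\le t$. Consequently, for $i\in W_t$, $u\in\{s,t\}$ and $z\in Z$,

$$
\|h_{i,t}-\nabla F_i(\theta_u)\|\le e_t,
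\qquad
\|\nabla F_z(\theta_t)-\nabla F_z(\theta_s)\|\le e_t .
\tag{7}
$$

The lemmas in App. A.2 assume (A1), (A2) and $0\le\alpha\le\alpha_\star$. Their constants depend only on the quantities listed in Theorem 4.1.

### A.2 Supporting Results

We use Hoffman's (1952) theorem: the distance from a point to the nonempty solution set of a finite system of linear equations and inequalities is at most a constant times the largest violation. The constant depends only on the coefficient matrix.

**Lemma A.1 (Polyhedral error bounds).** *There is $\Lambda$, depending only on the $z_i$, with the following properties.*

1. *If $w$ is a probability vector on a client set $W$ and $z\in\operatorname{conv}\{z_i:i\in W\}$, then some probability vector $\lambda$ on $W$ satisfies $\sum\lambda_iz_i=z$ and $\|\lambda-w\|_1\le\Lambda\|\sum w_iz_i-z\|$.*
2. *If a family of the sets $Z_B$ has nonempty intersection $R$, then $\operatorname{dist}(y,R)\le\Lambda\max_B\operatorname{dist}(y,Z_B)$ for all $y$.*
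3. *For $y,z\in Z$ and $\theta\in\Theta$, we have $\|\nabla F_y(\theta)-\nabla F_z(\theta)\|\le G\Lambda\|y-z\|$.*

*Proof.* For part 1, apply Hoffman's theorem to the system $\lambda\ge0$, $\sum\lambda_i=1$, $\sum\lambda_iz_i=z$. For part 2, describe each $Z_B$ by inequalities with unit normals and apply it to their union. Only finitely many coefficient matrices occur. Part 3 follows from part 1 with $w$ representing $y$. ∎

**Lemma A.2 (A light coalition blocks progress).** *There is $c_1>0$ such that, for every $\theta\in\Theta$, some coalition $B$ with $\omega(B)\le\alpha$ and some nonempty cohort $S$ of positive probability, disjoint from $B$, satisfy*

$$
\min_{y\in Z_B}\|\nabla F_y(\theta)\|\ge c_1\chi_\alpha(\theta),
\qquad
\|\nabla F_{\bar z_S}(\theta)\|\ge c_1G .
\tag{8}
$$

*Proof.* Call $B$ *diverse* if two nonempty cohorts of positive probability avoid $B$ and have different values of $\bar z_S$. This holds whenever $Z_B$ has more than one point and, under (U), $|B|<N/2$. Under (I), use singleton cohorts. Under (U), more than $m$ clients lie outside $B$. If all their $m$-subsets had $\bar z_S=y$, exchanging one client would show that the vectors $p_i(z_i-y)$, $i\notin B$, are all equal. Any $m$ of them sum to zero, so $Z_B=\{y\}$, a contradiction.

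Let $\mathcal B$ be the family of diverse coalitions with $\omega(B)\le\alpha$. It contains $\varnothing$. We claim that

$$
R_\alpha=\bigcap_{B\in\mathcal B}Z_B .
\tag{9}
$$

The inclusion $\subseteq$ is immediate. Given $y\in Z\setminus R_\alpha$, choose $B$ with $y\notin Z_B$ and $\omega(B)=D(y)\le\alpha$. The set $Z_B$ contains $R_\alpha$, so it is nonempty.

Suppose that $Z_B=\{z\}$. Some $z_j$ lies off the line through $y$ and $z$. Then $j\in B$ and $y\notin Z_{B\setminus\{j\}}=[z,z_j]$, which contradicts the minimality of $\omega(B)$. So $Z_B$ has more than one point. Under (U), we also have $|B|=k(y)<k(z)$ for any $z\in R_\alpha$, and (3) gives $|B|<N/2$. Thus $B\in\mathcal B$, proving (9).

For each $B\in\mathcal B$, let $y_B$ minimize $\|\nabla F_y(\theta)\|$ over $Z_B$, and let $\psi$ be the largest of these minima. By (A2), $\|y_\varnothing-y_B\|\le2\psi/\sigma$. Lemma A.1(2) and (9) give $\operatorname{dist}(y_\varnothing,R_\alpha)\le2\Lambda\psi/\sigma$. By Lemma A.1(3),

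$$
\chi_\alpha(\theta)\le(1+2G\Lambda^2/\sigma)\,\psi .
$$

Choose a coalition $B$ attaining $\psi$. Let $\Delta>0$ be the least distance between distinct values of $\bar z_S$. Since $B$ is diverse, (A2) shows that one of its two cohorts has $\|\nabla F_{\bar z_S}(\theta)\|\ge\sigma\Delta/2$. Both bounds in (8) follow for a small enough $c_1$. ∎

**Lemma A.3 (Progress of represented mixtures).** *Suppose that $\theta_0,\dots,\theta_t\in\Theta$ and $z\in\operatorname{conv}\{z_i:i\in W_t\}$. Then*

$$
\nabla F_z(\theta_t)^\top d_t\ge-Ge_t .
\tag{10}
$$

*Let $\nu_t=\operatorname{dist}(0,\operatorname{conv}\{h_{i,t}:i\in W_t\})$. There is $c_2>0$ such that, if $\mathcal S_t\ne\varnothing$ and $\nu_t>e_t$, then*

$$
\nabla F_z(\theta_t)^\top d_t\ge c_2\|\bar g_t\|\,\nu_t-Ge_t .
\tag{11}
$$

*Proof.* Write $h_i=h_{i,t}$. For any probability vector $\lambda$ on $W_t$ representing $z$, (7) gives

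$$
\nabla F_z(\theta_t)^\top d_t\ge\sum_i\lambda_ih_i^\top d_t-Ge_t .
\tag{12}
$$

Each $h_i^\top d_t$ is nonnegative, including when $d_t=0$. This proves (10).

*Alignment.* Assume now that $\mathcal S_t\neq\varnothing$ and $\nu_t>e_t$. Put $u_i=h_i/\|h_i\|$. Let $x=\sum q_iu_i$ be the point of least norm in $\operatorname{conv}\{u_i\}$, and let $\gamma=\|x\|$. Since $\nu_t>0$, we have $0<\gamma\le1$. Optimality of $x$ gives $u_i^\top x\ge\gamma^2$, so $\tau x/\gamma^2$ is feasible in (1). Projection is nonexpansive and $\|\tilde g_{0,t}\|\le1$, hence

$$
\|\tilde d_t^\star\|\le1+\tau/\gamma\le2/\gamma .
$$

Since $\|h_i\|\ge\nu_t>\varepsilon$, the constraints imply $u_i^\top\tilde d_t^\star\ge\tau/2$. By (2),

$$
h_i^\top d_t\ge\tfrac{\tau}{4}\,\gamma\,\|\bar g_t\|\,\|h_i\| .
\tag{13}
$$

*Choice of representation.* Define $w_i=Aq_i/\|h_i\|$, with $A>0$ chosen so that $\sum w_i=1$. Then

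$$
\sum w_i\|h_i\|=A,\qquad \Big\|\sum w_ih_i\Big\|=\gamma A\ge\nu_t .
$$

Let $y=\sum w_iz_i$, take $\lambda$ from Lemma A.1(1), and put $A'=\sum\lambda_i\|h_i\|\ge\nu_t$. By (7) and $e_t<\nu_t$, we have $\|\nabla F_y(\theta_t)\|\le2\gamma A$ and $\|\nabla F_z(\theta_t)\|\le2A'$. Condition (A2) now gives

$$
A\le A'+G\Lambda\|y-z\|\le C'(\gamma A+A'),\qquad C'=1+2G\Lambda/\sigma .
$$

Therefore

$$
\gamma A'=\frac{(\gamma A)A'}{A}\ge\frac{(\gamma A)A'}{C'(\gamma A+A')}\ge\frac{\nu_t}{2C'} .
$$

Substituting (13) into (12) proves (11) with $c_2=\tau/(8C')$. ∎

When $\theta_s\in\Theta$, let $(B,S)$ be the first pair, in a fixed ordering, that satisfies Lemma A.2 at $\theta_s$. Define the events

$$
E_t=\{\mathcal S_u\cap B=\varnothing\text{ for }s\le u<t,\ \ \mathcal S_t=S\},
\qquad
X_t=\big\{R_\alpha\not\subseteq\operatorname{conv}\{z_i:i\in W_t\}\big\}.
$$

Let $b$ be the least positive probability of a cohort, and let $\alpha^+=\min_{R_\alpha}D>\alpha$. On $X_t$, the absent clients have weight at least $\alpha^+$. The cohorts $\mathcal S_s,\dots,\mathcal S_t$ are independent of each other and of $\mathcal G_s$. Using a union bound for $X_t$, we obtain

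$$
\Pr(E_t\mid\mathcal G_s)\ge b\,e^{-\alpha H_t},
\qquad
\Pr(X_t\mid\mathcal G_s)\le2^Ne^{-\alpha^+(H_t+1)} .
\tag{14}
$$

**Lemma A.4 (One-round inequality).** *There are $c_0,C_0>0$ such that, if $\theta_0,\dots,\theta_{t+1}\in\Theta$, then simultaneously for all $z\in R_\alpha$,*

$$
F_z(\theta_{t+1})-F_z(\theta_t)\le
\eta_t\Big[-c_0\chi_\alpha(\theta_s)\mathbf 1_{E_t}+C_0\|\nabla F_z(\theta_s)\|\mathbf 1_{X_t}+C_0e_t\Big].
\tag{15}
$$

*Proof.* Write $\chi=\chi_\alpha(\theta_s)$ and $P=\nabla F_z(\theta_t)^\top d_t$. Smoothness bounds the left side of (15) by $-\eta_tP+\frac12\eta_tGe_t$. Set $c_0=c_2c_1^2G/4$. We bound $P$ in three cases.

On $X_t$, we use (7) and $\chi\le\|\nabla F_z(\theta_s)\|$ to get

$$
P\ge c_0\chi-(G+c_0)\|\nabla F_z(\theta_s)\|-Ge_t .
$$

Next, suppose that $X_t$ fails, and that either $E_t$ fails or $c_1\chi\le2e_t$. Then (10) gives

$$
P\ge c_0\chi\mathbf 1_{E_t}-(G+2c_0/c_1)e_t .
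$$

Finally, suppose that $X_t$ fails, $E_t$ holds and $c_1\chi>2e_t$. Then $W_t\cap B=\varnothing$. By (7), (8) and $\chi\le G$,

$$
\nu_t\ge c_1\chi-e_t\ge c_1\chi/2>e_t,
\qquad
\|\bar g_t\|\ge c_1G-e_t\ge c_1G/2 .
$$

Inequality (11) yields $P\ge c_0\chi-Ge_t$. ∎

### A.3 Proof of the Finite-Time Convergence Rate

*Proof of Theorem 4.1.* Take $\alpha=\alpha_\star$, so that $\alpha^+=D_\star$, and write $\chi=\chi_{\alpha_\star}$. For $t\ge H$, the error $e_t$ equals $\bar e=\delta+\varepsilon+LG\eta(H+1)$. When $0\le t-H<T_\Theta$, define

$$
Y_t=c_0\chi(\theta_{t-H})\mathbf 1_{E_t}-C_0\|\nabla F_{z_\star}(\theta_{t-H})\|\mathbf 1_{X_t},
$$

so that $|Y_t|\le(c_0+C_0)G$.

**Summation up to the exit time.** Sum (15), with $z=z_\star$, over $H\le t<\min\{T+H,T_\Theta-1\}$. If this range is nonempty, then $F_{z_\star}(\theta_H)\le F_{z_\star}(\theta_0)+\eta HG^2$. In either case, the sum of $Y_t$ over the range is at most $\Phi/\eta+HG^2+C_0T\bar e$.

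Enlarging the range to $H\le t<H+\min\{T,T_\Theta\}$ adds at most $H+1$ terms. Hence

$$
\sum_{s=0}^{T-1}\mathbf 1_{\{s<T_\Theta\}}Y_{s+H}\le\frac\Phi\eta+C(H+1)+C_0T\bar e .
\tag{16}
$$

**Comparing progress with harm.** The event $\{s<T_\Theta\}$ belongs to $\mathcal G_s$. On this event, (14) gives

$$
\mathbb E[Y_{s+H}\mid\mathcal G_s]\ge
c_0b\,e^{-\alpha_\star H}\chi(\theta_s)-C_02^Ne^{-D_\star(H+1)}\|\nabla F_{z_\star}(\theta_s)\| .
\tag{17}
$$

Bounding the last norm by $G$ and taking expectations in (16) proves (4).

If $\mathcal M=\{z_\star\}$, that norm equals $\chi(\theta_s)$. Since $D_\star>\alpha_\star$, there is $H_0$ such that

$$
C_02^Ne^{-D_\star(H+1)}\le\tfrac12c_0b\,e^{-\alpha_\star H}\qquad(H\ge H_0).
$$

The right side of (17) is then at least $\frac12c_0b\,e^{-\alpha_\star H}\chi(\theta_s)$, which gives (4) without its last term. ∎

### A.4 Limit Sets and the Window Threshold

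*Proof of Theorem 4.2.*

**Bounded iterates.** Let $f=F_1-\min F_1$ and $Q=\max\{f(\theta_0),36G_0^2/\mu\}$. The set $\Theta=\{f\le Q\}$ is compact and convex. On it, every client gradient has norm at most $\sqrt{2LQ}+G_0\le G:=2\sqrt{LQ}$. We show by induction that the iterates stay in $\Theta$.

If $f(\theta_t)\le Q/2$, then smoothness and $\eta_tL\le1/12$ give

$$
f(\theta_{t+1})\le Q/2+\eta_tG^2+L\eta_t^2G^2/2<Q .
$$

Otherwise, $g=\nabla f(\theta_t)$ has $\|g\|\ge\sqrt{\mu Q}$. By (5) and (7),

$$
\|h_{i,t}-g\|\le G_0+e_t\le\sqrt{\mu Q}/3\le\|g\|/3 .
$$

The optimality conditions of (1) show that $d_t$ is a nonnegative combination of the $h_{i,t}$. Hence $g^\top d_t\ge\frac12\|g\|\|d_t\|$. Also $\|d_t\|\le\frac43\|g\|$, so smoothness gives $f(\theta_{t+1})\le f(\theta_t)$.

Thus Lemma A.4 applies in every round, with constants independent of the window and the learning rates.

**A Lyapunov function.** In part 1 take $\alpha=\alpha_\star$, and in part 2 take the stated $\alpha$. Define

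$$
\Gamma(\theta)=\min_{z\in R_\alpha}\big(F_z(\theta)-\min F_z\big).
$$

Strong convexity gives

$$
\tfrac\mu2\operatorname{dist}\big(\theta,\theta^\star(R_\alpha)\big)^2\le\Gamma(\theta)\le\chi_\alpha(\theta)^2/(2\mu).
\tag{18}
$$

If $z$ attains $\Gamma(\theta_t)$, then

$$
\|\nabla F_z(\theta_t)\|\le\sqrt{2L\Gamma(\theta_t)}\le\sqrt{L/\mu}\,\chi_\alpha(\theta_t).
$$

Apply (15) to this $z$, and use (7) to pass between $\theta_t$ and $\theta_s$. For a constant $C_1$, this gives

$$
\Gamma(\theta_{t+1})-\Gamma(\theta_t)\le\eta_t\xi_t+C_1\eta_te_t,
\qquad
\xi_t=\chi_\alpha(\theta_s)\big(C_1\mathbf 1_{X_t}-c_0\mathbf 1_{E_t}\big).
\tag{19}
$$

By (14) and $\alpha^+>\alpha$, there is $H_1$ such that

$$
\mathbb E[\xi_t\mid\mathcal G_s]\le-\tfrac12c_0b\,e^{-\alpha H_t}\chi_\alpha(\theta_s)
\qquad\text{whenever }H_t\ge H_1 .
\tag{20}
$$

In both parts, this holds for all large $t$. Since $H_t=\mathcal O(\ln t)$ and $a>1/2$, we also have $\sum_t\eta_te_t=\mathcal O(\eta_0^2)$.

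**Overlapping windows.** The variable $\xi_t$ is uniformly bounded and $\mathcal G_{t+1}$-measurable, and

$$
\eta_t\big(\xi_t-\mathbb E[\xi_t\mid\mathcal G_{t-H_t}]\big)
=\sum_{j=0}^{H_t}\eta_t\big(\mathbb E[\xi_t\mid\mathcal G_{t+1-j}]-\mathbb E[\xi_t\mid\mathcal G_{t-j}]\big).
\tag{21}
$$

For fixed $j$, the summands are martingale differences in $t$. Their total variance is $\mathcal O(V_j)$, where $V_j=\sum_{t:H_t\ge j}\eta_t^2$. Each such series converges almost surely. By Doob's inequality, the supremum of its absolute partial sums has expectation $\mathcal O(\sqrt{V_j})$.

For a fixed window, $V_j=0$ when $j>H$. For a growing window, $V_j=\mathcal O(e^{-j(2a-1)/\beta})$. The suprema are therefore almost surely summable in $j$. By dominated convergence, the sum of (21) over $t$ converges almost surely.

**Convergence to the depth region.** We conclude in the manner of Robbins and Siegmund (1971). By (19)–(21), for all large $t$,

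$$
\Gamma(\theta_{t+1})\le\Gamma(\theta_t)-\tfrac12c_0b\,\eta_te^{-\alpha H_t}\chi_\alpha(\theta_{t-H_t})+\zeta_t,
$$

where $\sum_t\zeta_t$ converges almost surely. The sequence $\Gamma(\theta_t)+\sum_{u\ge t}\zeta_u$ is thus eventually nonincreasing and bounded below. It follows that $\Gamma(\theta_t)$ converges and

$$
\sum_t\eta_te^{-\alpha H_t}\chi_\alpha(\theta_{t-H_t})<\infty .
$$

On the other hand, $\sum_t\eta_te^{-\alpha H_t}=\infty$. In part 1 this holds because $a<1$, and in part 2 because $a+\alpha\beta\le1$. Hence $\liminf\chi_\alpha(\theta_t)=0$. By (18), $\Gamma(\theta_t)\to0$, which proves parts 1 and 2.

**Protected mixtures.** In part 3, we have $\alpha^+>(1-a)/\beta$. Indeed, either $\alpha=(1-a)/\beta$, or $\alpha=\alpha_\star$ and $\alpha^+=D_\star$. By (15), simultaneously for all $z\in R_\alpha$,

$$
F_z(\theta_{t+1})-F_z(\theta_t)\le U_t:=C_0\eta_t\big(G\mathbf 1_{X_t}+e_t\big).
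$$

By (14), $\Pr(X_t)\le2^N(t+1)^{-\beta\alpha^+}$ for large $t$. Therefore $\mathbb E\sum_tU_t=\mathcal O(\eta_0)$, proving (6).

Consider a path on which $\sum_t U_t<\infty$ and $\Gamma(\theta_t)\to0$. By compactness, a subsequence of $\theta_t$ converges to $\theta^\star(z)$ for some $z\in R_\alpha$. The sequence $F_z(\theta_t)$ is bounded below and has summable positive increments, so it converges. Its limit must be $\min F_z$, and strong convexity gives $\theta_t\to\theta^\star(z)$. ∎

*Proof of Corollary 4.3.* A single client has weight $\omega_1=\ln\frac1{1-\rho}$, so $D\ge\omega_1$ on $Z$. If $\beta>\beta_\star$, then $(1-a)/\beta<\omega_1\le D_\star$. Thus $R_\alpha=Z$, and Theorem 4.2(3) applies to every client.

Let $\beta\le\beta_\star$. Since $\mathcal M\ne Z$, we have $\alpha_\star\ge\omega_1$, and hence $\alpha\ge\omega_1$. A vertex $z_i$ lies outside $Z_{\{i\}}$, so $z_i\notin R_\alpha$. The map $\theta^\star$ is continuous, and it is injective by (A2). Therefore

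$$
\min_{z\in R_\alpha}F_i(\theta^\star(z))-\min F_i>0 .
$$

This quantity does not involve $\eta_0$ or $\theta_0$, and Theorem 4.2(2) completes the proof. ∎

### A.5 Identifiability and Plurality Rule

*Proof of Proposition 5.1.*

**Label skew.** Let $P_{kl}(\theta)>0$ be the mean probability that the network assigns to label $l$ on inputs of class $k$. The matrix $P$ is row-stochastic. For $v=y-z$, the gradient of $F_y-F_z$ with respect to the output bias is $P^\top v-v$.

Put $\kappa(\theta)=\sum_l\min_kP_{kl}(\theta)>0$. The entries of $v$ sum to zero, so subtracting its minimum from each column of $P$ does not change $P^\top v$. The resulting matrix is nonnegative with row sums $1-\kappa$. This gives the Doeblin bound $\|P^\top v\|_1\le(1-\kappa)\|v\|_1$. Hence

$$
\|\nabla F_y(\theta)-\nabla F_z(\theta)\|\ge\frac{\|P^\top v-v\|_1}{\sqrt r}\ge\frac{\kappa(\theta)}{\sqrt r}\,\|y-z\| .
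$$

The continuous function $\kappa$ has a positive minimum on every compact set.

**Shared curvature.** Here $\nabla F_y-\nabla F_z=A(z-y)$, so we may take $\sigma=\lambda_{\min}(A)$.

**Generic losses.** We use the dimension count of Hamada et al. (2020, Theorem 4.1). Let $J(\theta)$ and $V$ be the $n\times N$ matrices with columns $\nabla\phi_i(\theta)$ and $v_i$. The matrices $Y$ of rank at most $N-2$ form finitely many manifolds, each of dimension at most

$$
nN-2(n-N+2)<nN-n .
$$

The image of the $C^1$ map $(\theta,Y)\mapsto Y-J(\theta)$ therefore has measure zero. For $V$ outside this image, $J(\theta)+V$ has rank at least $N-1$ for every $\theta$.

On a compact set, the second smallest singular value of $J(\theta)+V$ is then at least some $\sigma_0>0$. Thus $\|\nabla F_z(\theta)\|\ge\sigma_0\operatorname{dist}(z,\ell)$ for a line $\ell=\ell(\theta)$ through the origin. Let $\Pi$ be the projection onto $\ell$. For probability vectors $y$ and $z$,

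$$
\frac{\|y-z\|}{\sqrt N}\le\|y\wedge z\|
=\|(y-\Pi y)\wedge z+\Pi y\wedge(z-\Pi z)\|
\le\operatorname{dist}(y,\ell)+\operatorname{dist}(z,\ell).
$$

The first inequality holds because the affine hull of the simplex has distance $1/\sqrt N$ from the origin. Hence (A2) holds with $\sigma=\sigma_0/\sqrt N$. ∎

*Proof of Corollary 5.2.* The first unit vector lies outside $Z_B$ exactly when $B\supseteq B_1$, so its depth is $\omega(B_1)$. Every other $z\in Z$ has a positive coordinate $k\ne1$. It therefore lies outside $Z_{B_k}$ and has depth at most $\omega(B_k)<\omega(B_1)$.

For logistic regression, write $\hat x=(x,1)$ and $\theta=(w_1,\dots,w_r)$, with penalty $\frac\mu2\|\theta\|^2$. The losses are smooth and strongly convex, and their gradient differences are bounded. By Proposition 5.1 and Theorem 4.2(1), $\theta_t$ converges almost surely to the minimizer of the penalized class-1 loss. If $\pi_k(x)$ denotes the predicted probability of class $k$ at this minimizer, then

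$$
\mu w_k=\mathbb E_{x\sim\text{class }1}\big[(\mathbf 1_{\{k=1\}}-\pi_k(x))\,\hat x\big].
$$

Any two inputs satisfy $\hat x^\top\hat x'\ge1$. Hence, for every input $x'$,

$$
w_1^\top\hat x'\ge\mathbb E[1-\pi_1(x)]/\mu>0,
\qquad
w_k^\top\hat x'<0\quad(k\ne1).
$$

This margin is uniform and the inputs are bounded. Therefore $\theta_t$ also assigns every input to class 1 for all large $t$. ∎
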